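\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}\def\cX{\mathcal{X}}
\def\convprob{\stackrel{P}{\longrightarrow}}
\def\bib{\vskip5pt\par\noindent\hangindent=1cm\hangafter=1}
\def\step#1{\vskip2mm\noindent\emph{#1}\ }

\begin{document}

\centerline{\Large\bf Precise High-Dimensional Asymptotics for Linear Mixed}
\vskip2mm
\centerline{\Large\bf Models with Crossed Random Slopes}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
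\vskip7mm
\centerline{\large\bf Abstract}
\vskip3mm

We determine the limiting behavior of the maximum likelihood and restricted
maximum likelihood estimators of the covariance parameters in a Gaussian linear
mixed model with two crossed factors, when the number of random slopes grows in
proportion to the numbers of subjects and items. The two covariance matrices are
unstructured and may be singular. We assume equal cell counts, independent
centered Gaussian predictors, slope variances of order at most the reciprocal of
the number of slopes, and at least $20$ observations per random coefficient in
the limit. At every local maximum, each rescaled covariance estimate is then
close in normalized nuclear norm to an explicit function of a Wishart matrix.
The two Wishart matrices are independent, and the factors interact only through
two scalar equations. We obtain the limiting eigenvalue distributions, the exact
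limiting fraction of zero eigenvalues and the asymptotic bias of the error
variance estimate. One consequence is a sample size threshold below which a
positive fraction of the fitted eigenvalues vanish.

\vskip2mm\noindent
\textit{Keywords:} Marchenko--Pastur law, proportional asymptotics, restricted
maximum likelihood, singular fits.

\section{Introduction}

In an experiment where subjects respond to items, the effect of each predictor
may vary over both subjects and items. Barr \textit{et al.}\ (2013) recommend
fitting all such random slopes, with an unstructured covariance matrix for each
factor. The fitted matrices are then often singular, as documented by Bates
\textit{et al.}\ (2015). It is natural to ask how singular they should be, and
what their ranks and eigenvalues say about the true matrices.

Existing asymptotic theory for crossed random effects does not answer this.
Lyu \textit{et al.}\ (2024) treat balanced models with random intercepts. Jiang,
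Wand \& Ghosh (2024), whose model is our starting point, allow a fixed number $d$
of crossed random slopes. They find that the estimators are asymptotically normal,
with covariance matrices much like those for nested models. In that regime a
positive definite matrix has a singular estimate with probability tending to zero.
Ekvall \& Bottai (2025) allow nearly singular matrices and growing numbers of
parameters, but they study the score at the true parameter and not the estimator.

Here $d$ grows in proportion to the number of subjects and the number of items.
The number of covariance parameters is then of the same order as the total sample
size, and expansions based on the Fisher information do not apply. We find the
limit of the maximum likelihood (ML) and restricted maximum likelihood (REML)
covariance estimators in this regime. The assumptions are equal cell counts,
centered Gaussian predictors, slope variances of order at most $1/d$ with limiting
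spectra, and at least $20$ observations per random coefficient. A fitted covariance
matrix has, to first order, as many nonzero eigenvalues as a certain sample
covariance matrix has eigenvalues above an effective noise level. That level is
the prediction error of the fitted model. The similarity between crossed and nested
models found by Jiang, Wand \& Ghosh (2024) thus survives in a modified form,
although consistency does not.

The closest high-dimensional work concerns estimators with closed forms. Fan \&
Johnstone (2019) find limiting spectra for multivariate analysis of variance
estimators, which are quadratic in the data. Johnstone \textit{et al.}\ (2026) and
Xie \& Johnstone (2026) develop moment and shrinkage estimators, and the latter
illustrate the eigenvalue bias of REML. In the balanced multivariate one-way model,
likelihood estimates are obtained by truncating eigenvalues (Amemiya, 1985; Anderson
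\textit{et al.}, 1986). No such formula is available when the predictors differ
between cells. Jiang \textit{et al.}\ (2016) analyze REML with high-dimensional
random designs, but with two variance parameters. We know of no earlier derivation
of the limiting spectrum of a likelihood estimator of an unstructured random slopes
covariance matrix when that estimator has no closed form.

Our scalar equations are of the kind familiar from high-dimensional regression
(El Karoui \textit{et al.}, 2013; Donoho \& Montanari, 2016; Sur \& Cand\`es, 2019).
The general theorems of Thrampoulidis \textit{et al.}\ (2018) and Berthier
\textit{et al.}\ (2020) require a design matrix with independent Gaussian entries.
A crossed design matrix is sparse and uses each predictor twice, and the likelihood
is not concave. We show that every stationary point nearly solves a least squares
problem with a penalty on singular values, and that this problem is strongly convex.
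Reading a marginal likelihood as a nonconvex penalty is an idea of Wipf \& Nagarajan
(2008). We solve the convex problem by an interpolation in the spirit of the
Hamilton--Jacobi method of Guerra (2001) and Mourrat (2021), differentiating the
minimizer with respect to the design as in Bellec \& Zhang (2023).

Section \ref{sec:model} gives the model and Section \ref{sec:result} the main result.
Section \ref{sec:heur} explains its form and Section \ref{sec:util} applies it to
design. Section \ref{sec:concl} lists what remains open. The supplement contains
the full proof.

\section{Model Description and Maximum Likelihood Estimation}\label{sec:model}

There are $m$ subjects, $m'$ items and $n$ observations in each cell, so the sample
size is $N=mm'n$. The model is
\begin{equation}\label{eq:model}
\begin{gathered}
y_{ii'l}=x_{ii'l}^T(\beta^0+U_i+U'_{i'})+\varepsilon_{ii'l},
\qquad 1\le i\le m,\quad 1\le i'\le m',\quad 1\le l\le n,\\
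U_i\sim N(0,\Sigma^0),\qquad U'_{i'}\sim N\big(0,(\Sigma')^0\big),\qquad
\varepsilon_{ii'l}\sim N(0,\sigma_0^2).
\end{gathered}
\end{equation}
The predictors $x_{ii'l}$ and the random effects lie in $\mathbb R^d$. All random
effects and errors are independent of each other and of the predictors. This is the
model of Jiang, Wand \& Ghosh (2024) with equal cell counts and a random slope for
every predictor.

Let $y$ be the response vector and $\cX$ the $N\times d$ predictor matrix. Let
$V=V(\Sigma,\Sigma',\sigma^2)$ be the covariance matrix of $y$ given $\cX$. Up to
constants, the log-likelihood and the restricted log-likelihood are
$$
\ell=-\tfrac12\log\det V-\tfrac12(y-\cX\beta)^TV^{-1}(y-\cX\beta),\qquad
\ell_R=\ell-\tfrac12\log\det(\cX^TV^{-1}\cX).
$$
Each is maximized over $\beta\in\mathbb R^d$, $\sigma^2>0$ and all positive
semidefinite $\Sigma$ and $\Sigma'$.

We call $(\widehat\beta,\widehat\Sigma,\widehat\Sigma',\widehat\sigma^2)$ a
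\emph{stationary point} of a criterion if it satisfies the first-order conditions
for this constrained problem. That is, the derivatives in $\beta$ and $\sigma^2$
vanish, the gradient in $\Sigma$ is negative semidefinite and has zero product with
$\widehat\Sigma$, and likewise for $\Sigma'$. Every local maximum is a stationary
point. We write $\widehat U_i$ and $\widehat U'_{i'}$ for the best linear predictors
evaluated at a stationary point.

\section{Limit Result}\label{sec:result}

The assumptions are as follows.

\begin{itemize}
\item[(A1)] The cell count $n$ is fixed and $d,m,m'\to\infty$, with
$d/m\to\gamma_1$ and $d/m'\to\gamma_2$ in $(0,\infty)$. With
$\delta_1=\lim md/N=\gamma_2/n$ and $\delta_2=\lim m'd/N=\gamma_1/n$, we have
$$\delta\equiv\delta_1+\delta_2\le1/20.$$
\item[(A2)] The $x_{ii'l}$ are independent $N(0,\Xi)$ vectors, with $\Xi$ positive
definite.
\item[(A3)] The variance $\sigma_0^2>0$ is fixed. The matrices
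$$\Omega_1^0=m'n\,\Xi^{1/2}\Sigma^0\,\Xi^{1/2},\qquad
\Omega_2^0=mn\,\Xi^{1/2}(\Sigma')^0\,\Xi^{1/2}$$
have bounded operator norms, and their empirical eigenvalue distributions converge
weakly to $H_1$ and $H_2$.
\end{itemize}

Define $\widehat\Omega_1$ and $\widehat\Omega_2$ from $\widehat\Sigma$ and
$\widehat\Sigma'$ by the same rescaling. Put $k_1=m-1$ and $k_2=m'-1$. For $\rho>0$
and $f=1,2$, let
\begin{equation}\label{eq:wishart}
k_fS_f\sim\mbox{Wishart}\big(k_f,\ I+\Omega_f^0/\rho\big).
\end{equation}
The eigenvalue distribution of $S_f$ converges in probability to a compactly supported
law $\nu_f=\nu_{f,\rho}$ (Marchenko \& Pastur, 1967). Its Stieltjes transform solves
$$s(z)=\int\frac{dH_f(\omega)}{(1+\omega/\rho)\{1-\gamma_f-\gamma_fz\,s(z)\}-z},$$
and it has a density on $(0,\infty)$ (Silverstein \& Choi, 1995).

For $0<a<2$ the function $u\mapsto(1+u)^2/(1+au)$ increases strictly from $1$ on
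$[0,\infty)$. Let $u_a(x)$ be its inverse for $x\ge1$, and put $u_a(x)=0$ for $x<1$.
Let $h_a=u_a/(1+u_a)$. Define three functions of $(a,\rho)$:
\begin{gather*}
\cA=\sum_{f=1}^2\delta_f\int\frac{au_a}{1+au_a}\,d\nu_f,\qquad
\cC=\sum_{f=1}^2\delta_f\int(1-x)_+\,d\nu_f(x),\\
\cD=\sum_{f=1}^2\delta_f\left\{\int h_a\,d\nu_f+\frac{\gamma_f}{2}\iint(x+x')
\frac{h_a(x)-h_a(x')}{x-x'}\,d\nu_f(x)\,d\nu_f(x')\right\}.
\end{gather*}
The difference quotient means $h_a'(x)$ when $x=x'$. The limit is governed by the
equations
\begin{equation}\label{eq:system}
a(1-\cD)=1-\cA,\qquad \rho\,(1+\cA+\cC-2\cD)=\sigma_0^2 .
\end{equation}
Below, $\|\cdot\|_*$ is the nuclear norm, and functions act on symmetric matrices
through their eigenvalues.

\begin{result}\label{res:main}
Assume (A1)--(A3). Then (\ref{eq:system}) has exactly one solution $(a,\rho)$ in
$[1,7/6]\times(0,\infty)$, and $\sigma_0^2\le\rho\le4\sigma_0^2/3$. With probability
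tending to one, $\ell$ and $\ell_R$ attain their maxima. On an extension of the
probability space there are mutually independent $S_1$ and $S_2$, distributed as in
(\ref{eq:wishart}), such that the following hold for $f=1,2$, uniformly over all
stationary points of $\ell$ and of $\ell_R$:
\begin{itemize}
\item[(a)] $d^{-1}\big\|\widehat\Omega_f-(\rho/a)\,u_a(S_f)\big\|_*\convprob0$;
\item[(b)] $d^{-1}\rank(\widehat\Omega_f)\convprob\nu_f\big((1,\infty)\big)$;
\item[(c)] $\widehat\sigma^2\convprob\rho(1-\cD)/a$;
\item[(d)] $\displaystyle\frac1{mm'}\sum_{i,i'}\big|\Xi^{1/2}(\widehat\beta+\widehat U_i
+\widehat U'_{i'}-\beta^0-U_i-U'_{i'})\big|^2\convprob\rho-\sigma_0^2$.
\end{itemize}
\end{result}

We make several remarks.

\begin{itemize}
\item[1.] By (a), the eigenvalue distribution of $\widehat\Omega_f$ converges to the
image of $\nu_f$ under $(\rho/a)u_a$. By (b), its atom at zero is made up of exact
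zeros, apart from $o_P(d)$ eigenvalues.

\item[2.] By (d), $\rho$ is the limiting mean squared error in predicting the response
at a new predictor value in a randomly chosen cell.

\item[3.] Suppose that the rescaled effects of one factor were observed directly, with
independent errors of known variance $\rho$. This is a balanced one-way model, and its
REML estimate is $\rho(S_f-I)_+$. For $x>1$ and $v=u_a(x)/a$ we have
$v-(x-1)=(a-1)^2v/(1+a^2v)$. Hence
$$0\le u_a(x)/a-(x-1)_+\le(1-1/a)^2 .$$
The crossed fit therefore has the same limiting ranks as two independent one-way fits
with noise level $\rho$. Its nonzero eigenvalues carry a small nonlinear correction.

\item[4.] The correction is always present, because $a>1$. Indeed, $\nu_f$ has mean at
least $1$ and no positive atoms, so the double integral in $\cD$ is positive. At $a=1$
this gives $\cD>\cA$, contrary to (\ref{eq:system}).

\item[5.] From (\ref{eq:system}) and (c),
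$$\widehat\sigma^2-\sigma_0^2\convprob\rho\left\{(1-\cD)\frac{(a-1)^2}{a}-\cC\right\}.$$
Zero eigenvalues contribute the negative term. If both limiting rank fractions equal
one, then $\cC=0$ and $\widehat\sigma^2$ is inconsistent, with a small upward bias.
This holds for REML as well as for ML.

\item[6.] The parameter space is not restricted to a compact set. All local maxima,
including those on the boundary, agree to the accuracy of Result \ref{res:main}.

\item[7.] Under (A3) the variance $\tr(\Xi\Sigma^0)$ contributed by the subject effects
stays bounded as slopes are added. The true matrices may be singular or zero.

\item[8.] Result \ref{res:main} does not locate extreme eigenvalues and does not give
the distribution of $\widehat\beta$. Assumption (A2) excludes an intercept. The constant
$1/20$ comes from the proof and is not claimed to be sharp.
\end{itemize}

\section{Heuristics on the Decoupling of the Two Factors}\label{sec:heur}

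This section is informal and is not used in the proof.

The quadratic form in $-2\ell$ is the minimum of a ridge criterion over the random
effects. The log-determinant is close to a deterministic function of the eigenvalues of
$\Sigma$ and $\Sigma'$. Minimizing over these two matrices first leaves a least squares
problem with a concave penalty on the singular values of the two matrices of effects.
After rescaling, the penalty has curvature at least $-1/2$. The sum of squares has
curvature at least about $(1-\sqrt\delta)^2$, which exceeds $0.6$. Their sum is convex.

When $d$ is large, the error in the fitted coefficient vector has nearly the same length
in every cell. For any one random coefficient, the errors in all the others act as
additional homoscedastic noise. Each factor is thus in effect observed with noise variance
equal to the prediction error. This is the second equation in (\ref{eq:system}).

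Finally, $N\cA$ is the number of degrees of freedom that the fitted effects would use if
the fitted covariance matrices had been specified in advance. The number actually used,
in the sense of Stein's risk formula, is $N\cD$. The constant $a$ is the ratio of the
two resulting residual degrees of freedom.

\section{Statistical Utility}\label{sec:util}

Suppose first that the subjects have no random slopes at all, so that $\Sigma^0=0$. Then
$\nu_1$ is the standard Marchenko--Pastur law with ratio $\gamma_1$, whatever the value of
$\rho$. Within (A1)--(A3), the limit of $\rank(\widehat\Sigma)/d$ then depends on
$\gamma_1$ alone. It tends to $1/2$ as $\gamma_1\to0$, and it equals
$2/3-\sqrt3/(2\pi)\approx0.39$ at $\gamma_1=1$. The fitted rank can therefore greatly
exceed the true rank.

It can also fall well below it. Suppose that $\Omega_1^0=\omega I$ with $\omega>0$. Then
$\nu_1$ is the standard law scaled by $1+\omega/\rho$. For $\gamma_1\le1$ its lower edge is
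$(1+\omega/\rho)(1-\sqrt{\gamma_1})^2$. By Result \ref{res:main}(b), the fraction of zero
eigenvalues of $\widehat\Sigma$ tends to zero if and only if
\begin{equation}\label{eq:design}
\lim\frac md\ \ge\ \big\{1-(1+\omega/\rho)^{-1/2}\big\}^{-2}.
\end{equation}
The value of $\rho$ depends on the design through (\ref{eq:system}). Replacing it by
$4\sigma_0^2/3$ gives a sufficient condition, and replacing it by $\sigma_0^2$ gives a
necessary one. Table \ref{tab:design} evaluates (\ref{eq:design}).

\begin{table}[!h]
\begin{center}
\begin{tabular}{lcccccc}
\hline
Signal-to-noise ratio $\omega/\rho$ & 0.25 & 0.5 & 1 & 2 & 4 & 9\\
Subjects needed per random slope & 89.7 & 29.7 & 11.7 & 5.6 & 3.3 & 2.1\\
\hline
\end{tabular}
\end{center}
\caption{\textit{The threshold (\ref{eq:design}), valid under (A1)--(A3). The entries are
values of the limiting formula and not simulation results.}}
\label{tab:design}
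\end{table}

\section{Concluding Remarks}\label{sec:concl}

Under (A1)--(A3), Result \ref{res:main} reduces a nonconcave likelihood problem with order
$d^2$ parameters to two scalar equations. The main open question is how far it extends
beyond $\delta=1/20$. Our lower bound on the curvature is positive only for
$\delta<3/2-\sqrt2$, so a large extension would need a different argument. Unequal cell
counts, non-Gaussian predictors and the calibration of Wald tests for $\beta^0$ in this
regime are also open.

\section*{References}

\bib Amemiya, Y. (1985). What should be done when an estimated between-group covariance
matrix is not nonnegative definite? \textit{The American Statistician}, \textbf{39}, 112--117.

\bib Anderson, B.M., Anderson, T.W. \& Olkin, I. (1986). Maximum likelihood estimators and
likelihood ratio criteria in multivariate components of variance. \textit{The Annals of
Statistics}, \textbf{14}, 405--417.

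\bib Barr, D.J., Levy, R., Scheepers, C. \& Tily, H.J. (2013). Random effects structure for
confirmatory hypothesis testing: keep it maximal. \textit{Journal of Memory and Language},
\textbf{68}, 255--278.

\bib Bates, D., Kliegl, R., Vasishth, S. \& Baayen, H. (2015). Parsimonious mixed models.
arXiv:1506.04967.

\bib Bellec, P.C. \& Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval
estimation in linear models. \textit{The Annals of Statistics}, \textbf{51}, 391--436.

\bib Berthier, R., Montanari, A. \& Nguyen, P.-M. (2020). State evolution for approximate
message passing with non-separable functions. \textit{Information and Inference}, \textbf{9},
33--79.

\bib Donoho, D. \& Montanari, A. (2016). High dimensional robust M-estimation: asymptotic
variance via approximate message passing. \textit{Probability Theory and Related Fields},
\textbf{166}, 935--969.

\bib Ekvall, K.O. \& Bottai, M. (2025). Uniform inference in linear mixed models.
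arXiv:2507.19633.

\bib El Karoui, N., Bean, D., Bickel, P.J., Lim, C. \& Yu, B. (2013). On robust regression with
high-dimensional predictors. \textit{Proceedings of the National Academy of Sciences},
\textbf{110}, 14557--14562.

\bib Fan, Z. \& Johnstone, I.M. (2019). Eigenvalue distributions of variance components
estimators in high-dimensional random effects models. \textit{The Annals of Statistics},
\textbf{47}, 2855--2886.

\bib Guerra, F. (2001). Sum rules for the free energy in the mean field spin glass model.
\textit{Fields Institute Communications}, \textbf{30}, 161--170.

\bib Jiang, J., Li, C., Paul, D., Yang, C. \& Zhao, H. (2016). On high-dimensional misspecified
mixed model analysis in genome-wide association study. \textit{The Annals of Statistics},
\textbf{44}, 2127--2160.

\bib Jiang, J., Wand, M.P. \& Ghosh, S. (2024). Precise asymptotics for linear mixed models with
crossed random effects. arXiv:2409.05066.

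\bib Johnstone, I.M., Wu, Y. \& Xie, R. (2026). Method of moments estimation of high-dimensional
covariance using a parametric model. arXiv:2608.01590.

\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2024). Increasing dimension asymptotics for two-way
crossed mixed effect models. \textit{The Annals of Statistics}, \textbf{52}, 2956--2978.

\bib Marchenko, V.A. \& Pastur, L.A. (1967). Distribution of eigenvalues for some sets of random
matrices. \textit{Mathematics of the USSR-Sbornik}, \textbf{1}, 457--483.

\bib Mourrat, J.-C. (2021). Hamilton--Jacobi equations for mean-field disordered systems.
\textit{Annales Henri Lebesgue}, \textbf{4}, 453--484.

\bib Silverstein, J.W. \& Choi, S.-I. (1995). Analysis of the limiting spectral distribution of
large dimensional random matrices. \textit{Journal of Multivariate Analysis}, \textbf{54},
295--309.

\bib Sur, P. \& Cand\`es, E.J. (2019). A modern maximum-likelihood theory for high-dimensional
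logistic regression. \textit{Proceedings of the National Academy of Sciences}, \textbf{116},
14516--14525.

\bib Thrampoulidis, C., Abbasi, E. \& Hassibi, B. (2018). Precise error analysis of regularized
M-estimators in high dimensions. \textit{IEEE Transactions on Information Theory}, \textbf{64},
5592--5628.

\bib Wipf, D. \& Nagarajan, S. (2008). A new view of automatic relevance determination.
\textit{Advances in Neural Information Processing Systems}, \textbf{20}.

\bib Xie, R. \& Johnstone, I.M. (2026). Nonparametric shrinkage estimation of high-dimensional
variance component matrices. arXiv:2610.33431.

\vfill\eject
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\setcounter{section}{0}

\centerline{\Large\bf Supplement}

\section{Derivation of Result \ref{res:main}}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm
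and $\preceq$ for the positive semidefinite order. Positive constants $c$ and $C$ do not
depend on $d$, which is assumed large. Standard matrix inequalities are as in Bhatia (1997).
In particular, an $L$-Lipschitz real function is $L$-Lipschitz in Frobenius norm on
symmetric matrices. By a linear change of the predictors we take $\Xi=I$.

\subsubsection{Orthonormal Coordinates}

Index the observations by $e=1,\dots,N$. Put $k_0=1$, $k=k_0+k_1+k_2$ and $D=kd$, so that
$D/N\to\delta$. Let $B=[B_0\ B_1\ B_2]$ be an $N\times k$ matrix with orthonormal columns.
Here $B_0$ has all entries $N^{-1/2}$, the $k_1$ columns of $B_1$ span the centered functions
of the subject, and the $k_2$ columns of $B_2$ span the centered functions of the item. The
rows $b_e^T$ of $B$ satisfy
\begin{equation}\label{eq:proj}
b_e^Tb_{e'}=\frac{1(\mbox{same subject})}{m'n}+\frac{1(\mbox{same item})}{mn}-\frac1N,
\qquad |b_e|^2=\frac kN=O(d^{-1}).
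\end{equation}

We identify a $k\times d$ matrix $W$, with row blocks $W_0,W_1,W_2$, with a vector in
$\mathbb R^D$. Define the $D\times d$ matrix $P_e$ by $P_e^TW=W^Tb_e$. Let $Z$ be the
$N\times D$ matrix with rows $z_e^T$, where $z_e=P_ex_e$, and let $A=Z^TZ$. Then
\begin{equation}\label{eq:Pe}
P_e^TP_e=(k/N)I,\qquad \sum_eP_eP_e^T=I,\qquad |Z|=(k/N)^{1/2}|\cX| .
\end{equation}

Model (\ref{eq:model}) becomes $y=ZW^0+\varepsilon$, where $W^0$ has independent rows. The
rows of $W_f^0$ are $N(0,\Omega_f^0)$ for $f=1,2$, and
$W_0^0\sim N(\sqrt N\beta^0,\Omega_1^0+\Omega_2^0)$. Subtracting a vector in the column space
of $\cX$ from $y$ only translates $\widehat\beta$. We may therefore generate the data with
$W_0^0=0$, and we do so.

Permutations of subjects, of items and of observations within cells generate a finite group
that acts transitively on the observations. If $Q$ is the matrix of such a permutation, then
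$QB=BO$ with $O$ orthogonal and block diagonal. The substitution
$(\cX,\varepsilon,W^0)\mapsto(Q\cX,Q\varepsilon,OW^0)$ preserves the joint law and maps $y$ to
$Qy$. We refer to this as \emph{symmetry}. A function of $W$ is \emph{invariant} if it is
unchanged by all these matrices $O$.

\subsubsection{A Penalty on Singular Values}

Let $j:[0,\infty)\to(0,1]$ be defined by $z=1/j(z)-j(z)$. Then $j'=-j^2/(1+j^2)$, and so
\begin{equation}\label{eq:j}
|j'|\le\tfrac12,\qquad |(j^2)'|\le1,\qquad |zj'(z)|\le j(1-j^2)\le\tfrac25 .
\end{equation}
The \emph{normalized singular values} $w_{f1}\ge\dots\ge w_{fd}$ of $W_f$ are the square roots
of the eigenvalues of $W_f^TW_f/k_f$. For $\lambda,\mu>0$ put
$$
J_{\lambda,\mu}(W)=\lambda\sum_{f=1}^2k_f\sum_{s=1}^d\int_0^{w_{fs}}j(w/\mu)\,dw,\qquad
\cK_\mu(W)=\frac1N\sum_{f=1}^2k_f\sum_{s=1}^d\big\{1-j(w_{fs}/\mu)^2\big\}.
$$
By (\ref{eq:j}), Mirsky's inequality for singular values and the Cauchy--Schwarz inequality,
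\begin{equation}\label{eq:Klip}
\mu\,|\cK_\mu(W)-\cK_\mu(W')|\le D^{1/2}|W-W'|/N .
\end{equation}

A sum of an even convex function over the singular values of a matrix is convex. Its
subgradients are obtained by taking scalar subgradients in a singular value decomposition
(Lewis, 1995). By (\ref{eq:j}), $J_{\lambda,\mu}(W)+\lambda|W|^2/(4\mu)$ is therefore convex.
Let $\partial J_{\lambda,\mu}(W)$ be its subdifferential minus $\lambda W/(2\mu)$. Then
$R\in\partial J_{\lambda,\mu}(W)$ if and only if the following hold: $R_0=0$; for $f=1,2$ the
matrices $R_f$ and $W_f$ have common singular vectors; and the normalized singular value of
$R_f$ paired with $w$
\begin{equation}\label{eq:subdiff}
\mbox{equals }\lambda j(w/\mu)\mbox{ if }w>0,\qquad\mbox{lies in }[0,\lambda]\mbox{ if }w=0 .
\end{equation}
Finally, define $\eta=\eta_{a,\rho}:\mathbb R^D\to\mathbb R^D$ by
$$\eta(Y)_0=Y_0,\qquad \eta(Y)_f=Y_f\,h_a\big(Y_f^TY_f/(k_f\rho)\big),\quad f=1,2 .$$

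\subsection{Lemmas}

Four lemmas are needed. They assume (A1)--(A3) and are proved in Section \ref{sec:proofs}.

\subsubsection{Two Lemmas on the Crossed Design Matrix}

\begin{lemma}\label{lem:spec}
The event $\cE=\{0.601\,I\preceq A\preceq1.499\,I\}$ has probability at least $1-e^{-cd}$.
\end{lemma}

For positive semidefinite $d\times d$ matrices $\Theta_0,\Theta_1,\Theta_2$, let $\cT$ be the
operator $W\mapsto(W_0\Theta_0,W_1\Theta_1,W_2\Theta_2)$. Put
\begin{equation}\label{eq:Mtau}
V_0=I+Z\cT Z^T,\qquad M=Z^TV_0^{-1}Z,\qquad \tau=N/\tr(V_0^{-1}).
\end{equation}
Note that $1\le\tau\le N/(N-D)$. Let $M_f$ be the average of the $k_f$ diagonal $d\times d$
blocks of $M$ that belong to the rows of $W_f$.

\begin{lemma}\label{lem:resolvent}
For $f=1,2$,
$$\sup_{\Theta_0,\Theta_1,\Theta_2\succeq0}
\big|(I+\Theta_f)\{M_f-(\Theta_f+\tau I)^{-1}\}(I+\Theta_f)\big|=o_P(d^{1/2}).$$
\end{lemma}

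\subsubsection{Two Lemmas on the Penalized Problem}

\begin{lemma}\label{lem:scalar}
Let $1\le a\le7/6$ and $\rho>0$.
\begin{itemize}
\item[(a)] $W=\eta(Y)$ if and only if $Y-W\in\partial J_{\sqrt\rho,\sqrt\rho/a}(W)$. The map
$\eta$ is the gradient of an invariant convex function $\Psi$, and it is
$(1-a/2)^{-1}$-Lipschitz.
\item[(b)] Let $Y=W^0+\sqrt\rho\,\xi$, with $\xi$ standard Gaussian and independent of $W^0$. Then
$$\frac{E\dive\eta(Y)}N\to\cD,\qquad \frac{E|\eta(Y)-W^0|^2}N\to\rho(2\cD-\cA-\cC),\qquad
\cK_{\sqrt\rho/a}(\eta(Y))\convprob\cA .$$
\item[(c)] System (\ref{eq:system}) has a solution in $[1,7/6]\times(0,\infty)$. Every such
solution has $\sigma_0^2\le\rho\le4\sigma_0^2/3$ and $a\le(1-\cD)^{-1}\le7/6$.
\end{itemize}
\end{lemma}

Fix any solution $(a,\rho)$ as in Lemma \ref{lem:scalar}(c), and put
$$\kappa=(1-\cD)^{-1},\qquad \lambda_*=\sqrt\rho/\kappa,\qquad \mu_*=\sqrt\rho/a,\qquad
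J_*=J_{\lambda_*,\mu_*}.$$
Since $\lambda_*\le\mu_*$, the function $J_*(W)+|W|^2/4$ is convex. Thus
$\frac12|y-ZW|^2+J_*(W)$ is strongly convex on $\cE$. Let $W^*$ be its minimizer, and put
$r^*=y-ZW^*$ and $R^*=Z^Tr^*\in\partial J_*(W^*)$. Off $\cE$, set these to zero.

\begin{lemma}\label{lem:decouple}
We have $|r^*|^2/N\convprob\lambda_*^2$ and $|W^*-W^0|^2/N\convprob\rho-\sigma_0^2$. On an
extension of the probability space there is a matrix $Y^G$, with the law of
$W^0+\sqrt\rho\,\xi$, such that $|W^*+\kappa R^*-Y^G|=o_P(d)$.
\end{lemma}

By Lemma \ref{lem:scalar}(a), $W^*=\eta(W^*+\kappa R^*)$. Lemmas \ref{lem:scalar} and
\ref{lem:decouple} and (\ref{eq:Klip}) then give $\cK_{\mu_*}(W^*)\convprob\cA$. The first
equation in (\ref{eq:system}) yields
\begin{equation}\label{eq:mustar}
\lambda_*=\mu_*\{1-\cK_{\mu_*}(W^*)\}+o_P(1).
\end{equation}

\subsection{The Likelihood Equations}

We work on $\cE$. In this subsection and the next three, all $O_P$ and $o_P$ terms are uniform
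over stationary points, and hats are omitted from the estimates.

We have $V=\sigma^2V_0$, with $\Theta_f=\Omega_f/\sigma^2$ for $f=1,2$ and
$\Theta_0=\Theta_1+\Theta_2$. Since $M=(A^{-1}+\cT)^{-1}$,
\begin{equation}\label{eq:Mbounds}
0.6(I+\cT)^{-1}\preceq M\preceq1.5(I+\cT)^{-1},\qquad
M_0\preceq1.5(I+\Theta_f)^{-1}.
\end{equation}
Let RSS be the squared distance of $y$ from the column space of $Z$. It is positive almost
surely, and $\mbox{RSS}/N\convprob(1-\delta)\sigma_0^2$. Up to an additive constant, $-2\ell$
and $-2\ell_R$ are at least
$$N'\log\sigma^2+\mbox{RSS}/\sigma^2+\sum_{f=1}^2k_f\log\det(I+\Theta_f),$$
with $N'=N$ and $N'=N-d$ respectively. After $\beta$ is profiled out, both maxima are therefore
attained.

At a stationary point put $r=V_0^{-1}(y-\cX\beta)$ and $R=Z^Tr$. The equation for $\beta$ is
$R_0=0$. Define $W_0=\sqrt N\beta^T$ and $W_f=R_f\Theta_f$. Then $r=y-ZW$, and the rows of $BW$
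are the predicted coefficient vectors in Result \ref{res:main}(d). The other first-order
conditions for $\ell$ are
\begin{equation}\label{eq:kkt}
\frac{|r|^2}N=\frac{\sigma^2}\tau,\qquad
\Lambda_f\equiv M_f+\frac{M_0}{k_f}-\frac{R_f^TR_f}{k_f\sigma^2}\succeq0,\qquad
\Theta_f\Lambda_f=0\quad(f=1,2).
\end{equation}
For $\ell_R$ the matrix $V_0^{-1}$ in the trace terms is replaced by
$\lim_{t\to\infty}(V_0+t\cX\cX^T)^{-1}$. So (\ref{eq:kkt}) holds with $M$ and $\tau$ replaced by
their limits when $tI$ is added to $\Theta_0$. Every bound on $M_f$ and $\tau$ used below is
uniform in $\Theta_0\succeq\Theta_1+\Theta_2$ and passes to this limit. The two criteria can
thus be treated together.

Put $\lambda=|r|/\sqrt N$ and $\mu=\tau\lambda$, so that $\lambda\le\mu$ and
$\sigma^2=\lambda\mu$. By (\ref{eq:Mbounds}) and (\ref{eq:kkt}),
\begin{equation}\label{eq:Rop}
R_f^TR_f\preceq1.5\,\sigma^2(k_f+1)I .
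\end{equation}
Hence $|R|^2\le N\lambda^2/10$. Since $|r|^2=\mbox{RSS}+R^TA^{-1}R$, we obtain
$\mbox{RSS}\le N\lambda^2\le1.2\,\mbox{RSS}$. So $\lambda$, $\mu$ and $\sigma^2$ are bounded above
and away from zero with probability tending to one. Also $W-W^0=A^{-1}(Z^T\varepsilon-R)$, which
gives $|W|=O_P(d)$. Using $\Theta_f\Lambda_f=0$,
$$|W_f|^2=\tr(\Theta_fR_f^TR_f\Theta_f)\ge k_f\sigma^2\tr(\Theta_fM_f\Theta_f)
\ge0.6\,k_f\sigma^2(\tr\Theta_f-d).$$
Therefore $\tr\Theta_f=O_P(d)$.

For $1\le b\le2$ we have $W_f+bR_f=R_f(\Theta_f+bI)$. Multiply the definition of $\Lambda_f$ on
both sides by $\Theta_f+bI$. This gives
\begin{equation}\label{eq:key}
\frac{(W_f+bR_f)^T(W_f+bR_f)}{k_f\sigma^2}
=(\Theta_f+bI)^2(\Theta_f+\tau I)^{-1}-b^2\Lambda_f+E_{f,b},
\end{equation}
where $E_{f,b}=(\Theta_f+bI)\{M_f-(\Theta_f+\tau I)^{-1}+M_0/k_f\}(\Theta_f+bI)$. By
(\ref{eq:Mbounds}), the term containing $M_0$ has norm at most $C\tr(I+\Theta_f)/k_f=O_P(1)$.
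Lemma \ref{lem:resolvent} handles the rest. Thus $|E_{f,b}|=o_P(d^{1/2})$ uniformly in $b$.

\subsection{Reduction to Penalized Least Squares}

Take $b=\tau$. Put $\bar Y_f=W_f+\tau R_f$, and let $\bar S_f$ be the left side of (\ref{eq:key}).
Then $\bar S_f-E_{f,\tau}-\tau I=\Theta_f-\tau^2\Lambda_f$. By (\ref{eq:kkt}), the positive part
of this matrix is $\Theta_f$. Define
$$\widetilde\Theta_f=(\bar S_f-\tau I)_+,\qquad
\widetilde R_f=\bar Y_f(\widetilde\Theta_f+\tau I)^{-1},\qquad
\widetilde W_f=\bar Y_f-\tau\widetilde R_f,$$
with $\widetilde R_0=0$ and $\widetilde W_0=W_0$. We have
$|\widetilde\Theta_f-\Theta_f|\le|E_{f,\tau}|$ and
$R_f-\widetilde R_f=R_f(\widetilde\Theta_f-\Theta_f)(\widetilde\Theta_f+\tau I)^{-1}$.
By (\ref{eq:Rop}),
\begin{equation}\label{eq:tilde}
|R-\widetilde R|+|W-\widetilde W|=o_P(d).
\end{equation}

Consider an eigenvalue $s$ of $\bar S_f$. If $s>\tau$, the corresponding normalized singular
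values of $\widetilde R_f$ and $\widetilde W_f$ are $\lambda\sqrt{\tau/s}$ and
$w=\mu(\sqrt{s/\tau}-\sqrt{\tau/s})$. In this case $j(w/\mu)=\sqrt{\tau/s}$. If $s\le\tau$,
they are $\lambda\sqrt{s/\tau}\le\lambda$ and $0$. By (\ref{eq:subdiff}),
$$\widetilde R\in\partial J_{\lambda,\mu}(\widetilde W).$$
In both cases the corresponding eigenvalue of $\widetilde\Theta_f(\widetilde\Theta_f+\tau I)^{-1}$
is $1-j(w/\mu)^2$. Now $1/\tau=1-\tr(\cT M)/N$, and $\tr(\Theta_0M_0)\le1.5d$. Lemma
\ref{lem:resolvent} therefore gives
\begin{equation}\label{eq:mu}
\lambda=\mu\{1-\cK_\mu(\widetilde W)\}+o_P(1).
\end{equation}

\subsection{Comparison with the Convex Problem}

Put $\epsilon=|W-W^*|/\sqrt N$, which is $O_P(1)$. We show that $\epsilon=o_P(1)$.

First, $|r|^2-|r^*|^2=-\langle R+R^*,W-W^*\rangle$. By (\ref{eq:subdiff}),
$|\widetilde R|\le\lambda\sqrt D$ and $|R^*|\le\lambda_*\sqrt D$. Using (\ref{eq:tilde}) and
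Lemma \ref{lem:decouple}, and dividing by $N(\lambda+\lambda_*)$, we get
\begin{equation}\label{eq:dlambda}
|\lambda-\lambda_*|\le\sqrt\delta\,\epsilon+o_P(1).
\end{equation}

Second, $\mu\,j(w/\mu)^2$ is nondecreasing in $\mu$. So
$\mu\mapsto\mu\{1-\cK_\mu(\widetilde W)\}$ has slope at least $1-D/N$. Subtract
(\ref{eq:mustar}) from (\ref{eq:mu}) and apply (\ref{eq:Klip}) and (\ref{eq:dlambda}). This gives
\begin{equation}\label{eq:dmu}
(1-\delta)|\mu-\mu_*|\le2\sqrt\delta\,\epsilon+o_P(1).
\end{equation}

Third, construct $R^\dagger\in\partial J_*(\widetilde W)$ from $\widetilde R$ by keeping its
singular vectors. Replace each normalized singular value $\lambda j(w/\mu)$ with $w>0$ by
$\lambda_*j(w/\mu_*)$, and multiply those paired with $w=0$ by $\lambda_*/\lambda$. Since
$\min(\lambda,\lambda_*)\le\min(\mu,\mu_*)$, the last bound in (\ref{eq:j}) shows that each value
changes by at most $|\lambda-\lambda_*|+\frac25|\mu-\mu_*|$. Hence
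$$\frac{|R^\dagger-\widetilde R|}{\sqrt N}\le\delta\Big\{1+\frac4{5(1-\delta)}\Big\}\epsilon+o_P(1)
\le0.093\,\epsilon+o_P(1),$$
where we used $\delta\le1/20$.

Convexity of $J_*(W)+|W|^2/4$ gives
$\langle R^\dagger-R^*,\widetilde W-W^*\rangle\ge-\frac12|\widetilde W-W^*|^2$. On the other hand
$R-R^*=-A(W-W^*)$. Together with (\ref{eq:tilde}),
$$0.6\,\epsilon^2\le-\langle R-R^*,W-W^*\rangle/N\le(0.5+0.093)\,\epsilon^2+o_P(1).$$
Thus $\epsilon=o_P(1)$. By (\ref{eq:dlambda}) and (\ref{eq:dmu}), $\lambda\convprob\lambda_*$ and
$\mu\convprob\mu_*$.

\subsection{Final Steps for the Derivation of Result \ref{res:main}}

Part (c) follows from $\sigma^2=\lambda\mu\convprob\rho/(a\kappa)$. Part (d) follows from
$\epsilon=o_P(1)$ and Lemma \ref{lem:decouple}, because its left side is $|W-W^0|^2/N$.

The argument applies to every solution of (\ref{eq:system}) in $[1,7/6]\times(0,\infty)$. The
limit in (d) determines $\rho$, and the limit $\sqrt\rho/a$ of $\mu$ then determines $a$. So the
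solution is unique.

Define
$$S_f=\frac{(Y_f^G)^TY_f^G}{k_f\rho},\qquad
\widetilde S_f=\frac{(W_f+\kappa R_f)^T(W_f+\kappa R_f)}{k_f\kappa^2\lambda^2}.$$
The matrices $S_1$ and $S_2$ are independent and satisfy (\ref{eq:wishart}). We have
$|W+\kappa R-Y^G|=o_P(d)$, $|Y^G|=O_P(d)$ and $\kappa^2\lambda^2\convprob\rho$. Hence
$\|\widetilde S_f-S_f\|_*=o_P(d)$.

Put $\tilde a=\kappa/\tau$, so that $\tilde a\convprob a$. Take $b=\kappa$ in (\ref{eq:key}) and
multiply by $\tau/\kappa^2$. This shows that
$$T_f\equiv(I+\Theta_f/\kappa)^2(I+\tilde a\,\Theta_f/\kappa)^{-1}-\tau\Lambda_f
\quad\mbox{satisfies}\quad |T_f-\widetilde S_f|=o_P(d^{1/2}).$$
The matrices $\Theta_f$ and $\Lambda_f$ are positive semidefinite with zero product. So the
eigenvalues of $T_f$ exceed $1$ on the range of $\Theta_f$ and are at most $1$ on its kernel. It
follows that $\Theta_f=\kappa\,u_{\tilde a}(T_f)$, and therefore
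$$\Omega_f=(\kappa^2\lambda^2/\tilde a)\,u_{\tilde a}(T_f),\qquad
\rank(\Omega_f)=\#\{\mbox{eigenvalues of $T_f$ above $1$}\}.$$
Since $\|T_f-S_f\|_*=o_P(d)$, the eigenvalue distribution of $T_f$ converges to $\nu_f$. This law
has no atom at $1$, which proves (b).

For $\frac12\le a\le\frac32$ the functions $u_a$ are uniformly Lipschitz, and
$|\partial u_a(x)/\partial a|\le Cx$ for $x\ge0$. Hence
$\|u_{\tilde a}(T_f)-u_a(\widetilde S_f)\|_*=o_P(d)$. Choose a constant $x_0$ with
$P(\|S_f\|\le x_0)\to1$, and write $u_a(x)=u_a(\min(x,x_0))+\bar u(x)$. The first term is a
Lipschitz function of $\sqrt x$. By the Powers--St{\o}rmer inequality,
$$|\widetilde S_f^{1/2}-S_f^{1/2}|^2\le\|\widetilde S_f-S_f\|_*=o_P(d).$$
So the values of the first term at $\widetilde S_f$ and $S_f$ differ by $o_P(d^{1/2})$ in Frobenius
norm, and by $o_P(d)$ in nuclear norm. When $\|S_f\|\le x_0$ we have $\bar u(S_f)=0$ and
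$\|\bar u(\widetilde S_f)\|_*\le C\tr(\widetilde S_f-x_0I)_+\le C\|\widetilde S_f-S_f\|_*$.
This proves (a). \qed

\subsection{Proofs of Lemmas}\label{sec:proofs}

\subsubsection{Proof of Lemma \ref{lem:spec}}

We use the following theorem of Bandeira \textit{et al.}\ (2023). Let $X=X_0+\sum_ig_iX_i$, where
the $X_i$ are symmetric $p\times p$ matrices and the $g_i$ are independent standard Gaussian
variables. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes s_i$, with $(s_i)$ a free semicircular
family. Put $\sigma_X^2=\|\sum_{i\ge1}X_i^2\|$, and let $v_X^2$ be the operator norm of the covariance
matrix of the entries of $X$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$
is within $C\{(v_X\sigma_X)^{1/2}(\log p)^{3/4}+v_Xt\}$ of the spectrum of $X_{\rm free}$. The
constant $C$ is universal.

Write $Z=\sum_ig_iZ_i$, where the $g_i$ are the entries of $\cX$, and take
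$$X=\begin{bmatrix}I_D&Z^T\\ Z&-I_N\end{bmatrix}.$$
By (\ref{eq:Pe}), $\sum Z_i^TZ_i=I$, $\sum Z_iZ_i^T=(D/N)I$, $\sigma_X=1$ and $v_X^2=2k/N$.

Realize $s_i=l_i+l_i^*$ by creation operators, which satisfy $l_i^*l_{i'}=1(i=i')$. Then
$\sum Z_i\otimes l_i$ is an isometry and $\sum Z_i\otimes l_i^*$ has norm $\sqrt{D/N}$. Their sum is
$Z_{\rm free}$. So the spectrum of $Z_{\rm free}^*Z_{\rm free}$ lies between
$(1-\sqrt{D/N})^2$ and $(1+\sqrt{D/N})^2$.

We have $X^2\succeq I$. By taking a Schur complement, $z>0$ is in the spectrum of $X$ if and only if
$z^2-1$ is in the spectrum of $A$. Both statements also hold for the free operators. Apply the
theorem with $t=c\sqrt d$ and $c$ small. The lemma follows because
$(1-20^{-1/2})^2>0.602$ and $(1+20^{-1/2})^2<1.498$. \qed

\vskip2mm
For the remaining proofs fix a cutoff $\phi\in[0,1]$ that is a Lipschitz function of the extreme
singular values of $Z$. It equals $1$ on $\cE$ and vanishes unless $0.6I\preceq A\preceq1.5I$. Write
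$E_\phi(\cdot)=E(\phi\,\cdot)$. Both $1-\phi$ and the bounded gradient $\nabla\phi$ vanish almost
everywhere on $\cE$. Below they only multiply quantities whose moments are polynomial in $d$. Such
terms are exponentially small by Lemma \ref{lem:spec}, and we call them negligible. Where $\phi>0$
we have $|z_e|\le\|Z\|\le2$.

\subsubsection{Proof of Lemma \ref{lem:resolvent}}

Put $K=\cT(I+\cT)^{-1}$, so that $0\preceq K\preceq I$. Where $\phi>0$ we have $\|A-I\|\le\frac12$.
The matrices
$$\cR=\{I+K(A-I)\}^{-1},\qquad \cG=\cR K\succeq0,\qquad \cF=(A-I)\cR$$
are then bounded, and Lipschitz in $(K,A)$. From $I+\cT A=(I+\cT)\cR^{-1}$ we get
$$(I+\cT)M(I+\cT)=I+\cT+\cF,\qquad 1/\tau=1-\tr(KA\cR)/N .$$
The first identity, with $A$ replaced by $\tau^{-1}I$, reads
$(I+\cT)(\cT+\tau I)^{-1}(I+\cT)=I+\cT+\cF_\tau$, where
$\cF_\tau=(\tau^{-1}-1)\{I+(\tau^{-1}-1)K\}^{-1}$. The matrix in the lemma is thus the average of the
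relevant diagonal blocks of $\cF-\cF_\tau$.

Fix $K$ and a deterministic $D\times D$ matrix $\cM$ with $\|\cM\|\le1$. Put
$\chi_e=\tr(P_e^T\cG P_e)$. The differential of $\cR$ is $-\cG\,(dA)\,\cR$. Gaussian integration by
parts in $x_e$ gives, up to a negligible term,
$$E_\phi\{(1+\chi_e)\,z_e^T\cR\cM z_e\}
=E_\phi\tr(P_e^T\cR\cM P_e)-E_\phi\big(z_e^T\cG P_eP_e^T\cR\cM z_e\big).$$
The last term is $O(d^{-1})$ by (\ref{eq:Pe}). Also by (\ref{eq:Pe}), $\phi\chi_e$ is a bounded
$Cd^{-1/2}$-Lipschitz function of $\cX$, so its variance is $O(d^{-1})$. By symmetry its mean is
$\chi=E_\phi\tr(\cG)/N$ for every $e$. Summing over $e$,
$$(1+\chi)\,E_\phi\tr(\cM A\cR)=E_\phi\tr(\cM\cR)+O(Nd^{-1/2}),$$
uniformly in $K$ and $\cM$.

Taking $\cM=K$ gives $E_\phi(1/\tau)=1/(1+\chi)+o(1)$. Since $\cM$ is arbitrary, we also have
$E_\phi\cF=\{(1+\chi)^{-1}-1\}E_\phi\cR$ up to an error of nuclear norm $o(N)$. Combining this with
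$\cR+K\cF=I$ gives $\|E_\phi\cF-\cF_{1+\chi}\|_*=o(N)$.

On $\{\phi>0\}$ the functions $\tr(\cM\cF)/N$ and $1/\tau$ are bounded. By (\ref{eq:Pe}) they are
Lipschitz in $\cX$ with constant $CD^{1/2}N^{-1}d^{-1/2}=O(d^{-3/2})$. Extend them to bounded
functions of all $\cX$ with the same Lipschitz constant. By Gaussian concentration, for each fixed
$\zeta>0$,
$$P\big(\cE\cap\{|\tr\{\cM(\cF-\cF_\tau)\}|>\zeta N\}\big)\le Ce^{-c\zeta^2d^3}.$$

Now let $\cM$ multiply block $f$ on the right by a $d\times d$ matrix of operator norm at most $1$,
and annihilate the other blocks. The pairs $(K,\cM)$ have a $\zeta$-net in operator norm of size
$\exp(C_\zeta d^2)$. On $\cE$ the trace above, divided by $N$, is Lipschitz in $(K,\cM)$. A union
bound shows that it is $o_P(1)$ uniformly. So the matrix in the lemma has nuclear norm $o_P(d)$
uniformly. Its operator norm is bounded on $\cE$, so its Frobenius norm is $o_P(d^{1/2})$. \qed

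\subsubsection{Proof of Lemma \ref{lem:scalar}}

(a) The function $\frac12|W|^2+J_{\sqrt\rho,\sqrt\rho/a}(W)$ is $(1-a/2)$-strongly convex. Let $\Psi$
be its convex conjugate. Then $\nabla\Psi$ is $(1-a/2)^{-1}$-Lipschitz, and $W=\nabla\Psi(Y)$ is the
unique solution of the stated inclusion. It remains to check that $\eta(Y)$ is a solution.

Let $\sqrt{\rho x}$ be a normalized singular value of $Y_f$. If $x\le1$, the corresponding values for
$\eta(Y)$ and $Y-\eta(Y)$ are $0$ and $\sqrt{\rho x}\le\sqrt\rho$. If $x>1$, put
$j_0=\{1+au_a(x)\}^{-1/2}$, so that $\sqrt x=j_0\{1+u_a(x)\}$. The two values are then
$(\sqrt\rho/a)(1/j_0-j_0)$ and $\sqrt\rho\,j_0$. This is (\ref{eq:subdiff}).

(b) Let $x_1,\dots,x_d$ be the eigenvalues of $Y_f^TY_f/(k_f\rho)$. Almost surely none equals $1$.
Their empirical distribution converges to $\nu_f$, and they are bounded with probability tending to
one. The third limit follows from $1-j_0^2=au_a/(1+au_a)$.

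By the formula for the derivative of a matrix function, block $f$ contributes
$$k_f\sum_sh_a(x_s)+\sum_{s,s'}\frac{x_s+x_{s'}}2\,\frac{h_a(x_s)-h_a(x_{s'})}{x_s-x_{s'}}
+\sum_sx_sh_a'(x_s)$$
to $\dive\eta$; compare Cand\`es \textit{et al.}\ (2013). Block $0$ contributes $d$. The difference
quotient is bounded, and it is continuous except at $(1,1)$. So $\dive\eta/N\convprob\cD$. The
expectations converge because $0\le\dive\eta\le D/(1-a/2)$.

Stein's formula gives $E|\eta(Y)-W^0|^2=E|Y-\eta(Y)|^2+2\rho E\dive\eta-\rho D$. Here
$|Y_f-\eta(Y)_f|^2=k_f\rho\sum_sx_s\{1-h_a(x_s)\}^2$. The second limit now follows from the identity
$$x\{1-h_a(x)\}^2-1=-\frac{au_a(x)}{1+au_a(x)}-(1-x)_+ .$$

(c) By (a) and (b), $0\le\cD\le12\delta/5\le0.12$ and $0\le2\cD-\cA-\cC\le0.24$. These inequalities and
$\cA\ge0$ give the stated bounds for any solution. They also show that
$$(a,\rho)\mapsto\Big(\max\Big\{1,\frac{1-\cA}{1-\cD}\Big\},\ \frac{\sigma_0^2}{1+\cA+\cC-2\cD}\Big)$$
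maps $[1,7/6]\times[\sigma_0^2,4\sigma_0^2/3]$ into itself. On this rectangle the laws $\nu_{f,\rho}$ are
weakly continuous in $\rho$, have uniformly bounded supports and have no atom at $1$. So the map is
continuous, and Brouwer's theorem gives a fixed point. When $a=1$ we have $\cD\ge\cA$, because $h_a$ is
nondecreasing. The fixed point therefore solves (\ref{eq:system}) in that case too. \qed

\subsubsection{Proof of Lemma \ref{lem:decouple}}

\step{Step 1: An interpolating problem.}
Let $F$ be an invariant convex function on $\mathbb R^D$ with $F(0)=0$, $|\nabla F(0)|\le\sqrt D$ and
$1$-Lipschitz gradient. All estimates below are uniform in $F$. Let $g=\varepsilon/\sigma_0$, and let
$\xi\in\mathbb R^D$ be an independent standard Gaussian vector.

For $0\le t\le1$ and $\pi=(\pi_1,\dots,\pi_5)$ put $\Psi_\pi=\Psi+\pi_5F$, and let $\Psi_\pi^*$ be its
convex conjugate. With $\Delta=W-W^0$, define
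$$\cH(W)=\frac{|\sqrt{\pi_1}\,g-\sqrt t\,Z\Delta|^2}{2\pi_2}-\sqrt{\pi_3}\,\langle\xi,\Delta\rangle
+\frac{\pi_4}2|\Delta|^2+\frac1\kappa\Big\{\Psi_\pi^*(W)-\frac12|W|^2\Big\}.$$
When $\pi_5=0$ the last term is $J_*(W)$. We follow the path
$$\pi(t)=\big(\sigma_0^2,\,1,\,0,\,0,\,0\big)
+(1-t)\big(\rho-\sigma_0^2,\ \kappa-1,\ \rho/\kappa^2,\ 1/\kappa,\ 0\big).$$
Put
$$r=\frac{\sqrt{\pi_1}\,g-\sqrt t\,Z\Delta}{\pi_2},\qquad
Y(W)=W+\kappa\big(\sqrt t\,Z^Tr+\sqrt{\pi_3}\,\xi-\pi_4\Delta\big).$$
The first-order condition for $\cH$ is $W=\nabla\Psi_\pi(Y(W))$. At $t=1$ on the path, the solution on
$\cE$ is $W^*$, and $Y=W^*+\kappa R^*$. At $t=0$ we have $Y=W^0+\sqrt\rho\,\xi$ and $W=\eta(Y)$.

The linear part of $Y(\cdot)$ is $L=I-\kappa(tA/\pi_2+\pi_4I)$. On the path $\pi_2\le\kappa$, so
$L\preceq0.4I$ where $\phi>0$. Also $1-a/2\ge5/12$. Choose a constant $c_0>0$ such that, for all
$\pi\in\pi(t)+[0,c_0]^5$, we have $L\preceq0.405I$ and $\nabla\Psi_\pi$ has Lipschitz constant below
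$1/0.41$. We consider only such $\pi$, and only $\cX$ with $\phi>0$. Then $\cH$ is $c$-strongly convex.
From now on $W$, $\Delta$, $r$ and $Y$ refer to its minimizer.

For any $W'$ put $W''=\nabla\Psi_\pi(Y(W'))$. Cocoercivity of the gradient of a convex function gives
$$0.41|W''-W|^2\le\langle W''-W,\ L(W'-W)\rangle\le0.405|W''-W|^2+C|W''-W|\,|W'-W''| .$$
Hence
\begin{equation}\label{eq:stab}
|W'-W|\le C\,\big|W'-\nabla\Psi_\pi(Y(W'))\big| .
\end{equation}
Put $\cN=\sqrt D+|g|+|\xi|+|W^0|$, so that $E\cN^2\le CN$. By (\ref{eq:stab}), $W$, $r$ and $Y$ have
norms at most $C\cN$. They are also $C\cN$-Lipschitz in
$(\sqrt t,\pi_1,\pi_2,\sqrt{\pi_3},\pi_4,\pi_5)$.

We may assume that $\Psi$ and $F$ are smooth and that $\nabla^2\Psi$ is positive definite. To arrange
this, convolve both with a narrow centered Gaussian density and add a small multiple of $|\cdot|^2$ to
$\Psi$. For each $d$, (\ref{eq:stab}) shows that the resulting change in the minimizer can be made
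arbitrarily small. No constant below depends on this smoothing. Thus $G=(\nabla^2\cH)^{-1}$ exists at
the minimizer, and $0\preceq G\preceq CI$.

\step{Step 2: Homogeneity across cells.}
Put $\Delta_e=P_e^T\Delta$, $q=E_\phi|\Delta|^2/N$ and $p=E_\phi|r|^2/N$. A \emph{level} $\mathcal I$ is
the set of observations of one subject or of one item. Consider the $N+m+m'$ variables
$$|\Delta_e|\qquad\mbox{and}\qquad
r_{\mathcal I}=\Big(\frac1{\#\mathcal I}\sum_{e\in\mathcal I}r_e^2\Big)^{1/2}.$$
Let $T$ denote any one of them and $T_{\max}$ their maximum. By symmetry, extended by $\xi\mapsto O\xi$,
we have $E_\phi|\Delta_e|^2=q\le C$ and $E_\phi r_{\mathcal I}^2=p\le C$.

Every vector in the column space of $B$ is an orthogonal sum of a function of the subject and a function
of the item. It follows that $\|\diag(r)B\|^2\le2T_{\max}^2$. A perturbation $d\cX$ therefore satisfies
$$|(dZ)\Delta|\le T_{\max}|d\cX|,\qquad |(dZ)^Tr|=|B^T\diag(r)\,d\cX|\le\sqrt2\,T_{\max}|d\cX| .$$
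By (A3), $W^0$ is the image of a standard Gaussian vector under a map of bounded norm. By
(\ref{eq:stab}), the Jacobian of $(\Delta,r)$ with respect to all the standard Gaussian inputs has
operator norm at most $C(1+T_{\max})$. Hence
$$|\nabla T|\le Cd^{-1/2}(1+T_{\max}),\qquad |\nabla r_e|\le C(1+T_{\max}).$$

The Gaussian Poincar\'e inequality in $L^8$ states that
$\|f-Ef\|_{L^8}\le C\|\,|\nabla f|\,\|_{L^8}$ for locally Lipschitz $f$ (Pisier, 1986). It gives
$$\|\phi T-E_\phi T\|_{L^8}\le Cd^{-1/2}\big(1+\|\phi T_{\max}\|_{L^8}\big).$$
There are $O(d^2)$ variables, so
$\|\phi T_{\max}\|_{L^8}\le C+Cd^{-1/4}(1+\|\phi T_{\max}\|_{L^8})$. This norm is finite, since
$T_{\max}\le C\cN$. It is therefore bounded. We conclude that
\begin{equation}\label{eq:hom}
E_\phi\big(|\Delta_e|^2-q\big)^2\le C/d,\qquad E_\phi\big(r_{\mathcal I}^2-p\big)^2\le C/d,\qquad
E_\phi r_e^4\le C .
\end{equation}

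Put $\alpha_e=r_e^2-p$. Square the first expression in (\ref{eq:proj}). The terms with negative
coefficients are positive semidefinite kernels and can be dropped, giving
$$|B^T\diag(\alpha)B|^2=\sum_{e,e'}\alpha_e\alpha_{e'}(b_e^Tb_{e'})^2
\le\sum_{\mathcal I}\big(r_{\mathcal I}^2-p\big)^2+\frac3N\sum_e\alpha_e^2 .$$
By (\ref{eq:hom}), $E_\phi$ of the right side is bounded. The matrix $\sum_e\alpha_eP_eP_e^T$ consists of
$d$ copies of $B^T\diag(\alpha)B$. Thus
\begin{equation}\label{eq:hom2}
E_\phi\Big\|\sum_e\alpha_eP_eP_e^T\Big\|_*\le Cd\sqrt k\le CNd^{-1/2}.
\end{equation}

\step{Step 3: An approximate differential equation.}
Let $v(t,\pi)=2N^{-1}E_\phi\min\cH$ and $\Gamma=\nabla_\pi v$. Put
$\psi_e=1/\pi_2-tz_e^TGz_e/\pi_2^2$, which is bounded. For $\pi_3>0$, the envelope theorem and
integration by parts in $g$ and $\xi$ give
\begin{gather*}
\Gamma_1=\frac{E_\phi\langle g,r\rangle}{N\sqrt{\pi_1}}=\frac1N\sum_eE_\phi\psi_e,\qquad
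\Gamma_2=-p,\qquad
\Gamma_3=-\frac{E_\phi\langle\xi,\Delta\rangle}{N\sqrt{\pi_3}}=-\frac{E_\phi\tr G}N,\\
\Gamma_4=q,\qquad \Gamma_5=-\frac{2E_\phi F(Y)}{\kappa N},\qquad
\frac{\partial v}{\partial t}=-\frac1{N\sqrt t}\sum_eE_\phi\big(r_ex_e^T\Delta_e\big).
\end{gather*}
Differentiating the first-order condition with respect to $x_e$ gives
$$\frac{\partial\Delta}{\partial x_e^T}=G\Big(\sqrt t\,r_eP_e-\frac t{\pi_2}z_e\Delta_e^T\Big),\qquad
\frac{\partial r_e}{\partial x_e^T}=-\sqrt t\,\psi_e\Delta_e^T-\frac t{\pi_2}r_ez_e^TGP_e .$$
Therefore
$$\dive_{x_e}(r_e\Delta_e)=\sqrt t\,\big\{r_e^2\tr(P_e^TGP_e)-\psi_e|\Delta_e|^2\big\}
-\frac{2t}{\pi_2}r_ez_e^TGP_e\Delta_e .$$
Summed over $e$, the last term is at most $Ctd^{-1/2}|r|\,|\Delta|$ in absolute value. Integrate by parts
in $x_e$. Then replace $r_e^2$ by $p$ using (\ref{eq:hom2}), and $|\Delta_e|^2$ by $q$ using
(\ref{eq:hom}). We obtain
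\begin{equation}\label{eq:HJ}
\frac{\partial v}{\partial t}=\cQ(\Gamma)+O\big((td)^{-1/2}\big),\qquad
\cQ(\Gamma)\equiv\Gamma_1\Gamma_4-\Gamma_2\Gamma_3 .
\end{equation}

\step{Step 4: The gradient is nearly constant along the path.}
Write $\Gamma(t)=\Gamma(t,\pi(t))$. At $t=0$ we have $r=\sqrt\rho\,g/\kappa$ and
$G=\kappa\nabla\eta(Y)$. By Lemma \ref{lem:scalar}(b), system (\ref{eq:system}) and
$\kappa\cD=\kappa-1$,
$$\Gamma(0)=\Gamma^*+o(1),\qquad\mbox{where}\quad
\Gamma^*=\big(1/\kappa,\ -\rho/\kappa^2,\ 1-\kappa,\ \rho-\sigma_0^2,\ \Gamma_5(0)\big).$$
The path satisfies $d\pi/dt=-\nabla\cQ(\Gamma^*)$.

Fix $\zeta>0$ and consider $t\le1-\zeta$. Then $\pi_3$ is bounded away from zero. By Step 1 and the
expressions for $\Gamma$ that do not involve $G$, the vector $\Gamma$ is Lipschitz in $\pi$. Constants in
this paragraph may depend on $\zeta$. For a coordinate vector $\iota$ and $0<s\le c_0$, put
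$$f(t)=\{v(t,\pi(t)+s\iota)-v(t,\pi(t))\}/s,\qquad \Gamma^+(t)=\Gamma(t,\pi(t)+s\iota).$$
Then $f(t)=\iota^T\Gamma(t)+O(s)$ and $|\Gamma^+(t)-\Gamma(t)|\le Cs$. Since $\cQ$ is a quadratic form,
(\ref{eq:HJ}) gives
$$s\,f'(t)=\cQ\big(\Gamma^+(t)-\Gamma^*\big)-\cQ\big(\Gamma(t)-\Gamma^*\big)+O\big((td)^{-1/2}\big).$$
Integrating, and using all five coordinate vectors,
$$|\Gamma(t)-\Gamma^*|\le o(1)+Cs+Cs^{-1}d^{-1/2}+C\int_0^t|\Gamma(t')-\Gamma^*|\,dt' .$$
Take $s=d^{-1/4}$. Gr\"onwall's inequality gives $\Gamma(1-\zeta)=\Gamma^*+o(1)$.

By Step 1, the quantities $p$, $q$ and $E_\phi F(Y)/N$ change by at most $C\sqrt\zeta$ between
$t=1-\zeta$ and $t=1$, with $C$ independent of $\zeta$. Let $d\to\infty$ and then $\zeta\to0$. At $t=1$
we get $p\to\lambda_*^2$ and $q\to\rho-\sigma_0^2$. With (\ref{eq:hom}), this proves the first two
assertions of the lemma. Writing $Y^*=W^*+\kappa R^*$ and $Y^\circ=W^0+\sqrt\rho\,\xi$, we also get
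\begin{equation}\label{eq:Ftest}
\sup_F\big|EF(Y^*)-EF(Y^\circ)\big|=o(D).
\end{equation}

\step{Step 5: The coupling.}
Let $f$ be a bounded $\sqrt D$-Lipschitz function on $\mathbb R^D$. By symmetry, averaging $f$ over the
finite group changes neither $Ef(Y^*)$ nor $Ef(Y^\circ)$. So we may take $f$ invariant. For $\zeta>0$,
the regularization of Lasry \& Lions (1986) is
$$f_\zeta(Y)=\sup_{Y'}\inf_{Y''}\Big\{f(Y'')+\frac{|Y'-Y''|^2}{4\zeta}-\frac{|Y-Y'|^2}{2\zeta}\Big\}.$$
It is invariant and $\sqrt D$-Lipschitz, it is within $\zeta D$ of $f$, and its gradient is
$\zeta^{-1}$-Lipschitz. Both $|Y|^2/4$ and $|Y|^2/4+\zeta\{f_\zeta(Y)-f_\zeta(0)\}/2$ are admissible
choices of $F$. By (\ref{eq:Ftest}),
$$\sup_f\big|Ef(Y^*)-Ef(Y^\circ)\big|\le2\zeta D+o(D)/\zeta .$$
As $\zeta$ is arbitrary, the left side is $o(D)$. By Kantorovich--Rubinstein duality there is a coupling
of $Y^*$ with a copy $Y^G$ of $Y^\circ$ such that $E|Y^*-Y^G|=o(\sqrt D)=o(d)$. Drawing $Y^G$ from its
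conditional law given $Y^*$ places it on an extension of the original probability space. \qed

\section*{Additional References}

\bib Bandeira, A.S., Boedihardjo, M.T. \& van Handel, R. (2023). Matrix concentration inequalities and
free probability. \textit{Inventiones Mathematicae}, \textbf{234}, 419--487.

\bib Bhatia, R. (1997). \textit{Matrix Analysis}. New York: Springer.

\bib Cand\`es, E.J., Sing-Long, C.A. \& Trzasko, J.D. (2013). Unbiased risk estimates for singular value
thresholding and spectral estimators. \textit{IEEE Transactions on Signal Processing}, \textbf{61},
4643--4657.

\bib Lasry, J.M. \& Lions, P.L. (1986). A remark on regularization in Hilbert spaces. \textit{Israel
Journal of Mathematics}, \textbf{55}, 257--266.

\bib Lewis, A.S. (1995). The convex analysis of unitarily invariant matrix functions. \textit{Journal of
Convex Analysis}, \textbf{2}, 173--183.

\bib Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \textit{Probability and
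Analysis}, Lecture Notes in Mathematics, \textbf{1206}, 167--241. Berlin: Springer.

\end{document}
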